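# Deterministic Multihead Automata Cannot Search Two-Plane Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Sakoda showed that finitely many finite automata, communicating only when they meet, cannot search all 3-dimensional mazes. We remove the restriction on communication. Our machines are deterministic, have a compass, and operate $k$ heads from a single finite control. A head may jump to the position of any other head, and the control may use one unbounded counter.

For every $k$ and $s$ there is a finite maze, contained in two adjacent planes of the cubic lattice, that no such machine with $k$ heads and $s$ states can search. There is also a single infinite two-plane maze in which every such machine visits only finitely many vertices. Mazes in one plane are known to be searchable, and two counters suffice in any maze.

The method also gives unsearchable planar graphs, with arcs labelled by directions that need not agree with the embedding. The results are qualitative: we obtain no useful bound on the size of the mazes.

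## Introduction

This paper asks whether the third dimension defeats finite-state search in itself, or only because the searchers lose touch with one another.

A finite automaton with a few pebbles can search every 2-dimensional maze [3, 10], and two pebbles are enough for finite mazes [2]. In three dimensions, Blum and Sakoda constructed a trap for any finite collection of cooperating automata [3, 10]. Hemmerling placed such traps in two planes [7]. Rollik constructed planar graphs that trap such collections [9], and Disser, Hackfeld and Klimm determined, up to a constant factor, the number of automata needed in general graphs [5]. In all these results, automata exchange information only when they meet.

Cook and Rackoff [4] considered the stronger *jumping automaton*, in which one control sees and moves all the pebbles. They proved that no such automaton threads all undirected graphs of bounded degree. Their graphs are built from high-dimensional tori, and their argument depends on the symmetry of these graphs.

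Neither argument applies to a jumping automaton in 3-dimensional space. Laying a graph out in the lattice creates long corridors, and heads in corridors of length $n$ can count to $n$. They can then lend this memory to a head anywhere else. An obstacle must be large compared with the memory it defeats, but each new obstacle supplies more memory against the older ones. To our knowledge the 3-dimensional problem for these machines has remained open, even without jumps.

We show that the machines fail. The main idea is to make different regions of the maze useless to one another, so that heads can make progress only by moving in step.

Several ingredients come from earlier work. The marked torus, the stretching of corridors by highly divisible lengths, and the use of traps as the arcs of larger traps are from [3, 10]. The recursive use of traps is developed further in [9, 5]. Counting separated groups of heads, which jumps can merge but cannot create, is an idea from [4]. Torsion groups have been used to confine automata before, for example in [11].

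## 1. Definition of the Model

A *maze* is a connected graph whose vertices are points of $\mathbb Z^3$ and whose arcs join points at distance 1. It is a *two-plane* maze if it lies in $\mathbb Z^2\times\{0,1\}$.

A *$(k,s)$-machine* has $k$ heads and at most $s$ states. Its *view* tells it which directions are available at each head and which heads coincide. From its state and view it deterministically chooses a new state and one instruction for each head. The instructions, executed simultaneously, are:

- stay;
- move one arc in an available direction;
- jump to the vertex that another head occupied at the beginning of the step.

A machine *with a counter* also has a nonnegative integer, initially zero. It may test this integer for zero and change it by at most 1 in each step. A machine *searches* a maze if every vertex is eventually visited by some head.

This model includes automata with pebbles, cooperating automata, multihead automata and the jumping automata of [4].

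We also run machines on *compass graphs*. Such a graph has $x$-arcs, each leading east from its first end to its second, and $y$-arcs, each leading north. Arcs can be traversed both ways. A vertex has at most one arc in each of the directions E, W, N, S. No geometric consistency is required, and loops are excluded unless mentioned. A walk is determined by its word of directions and its position at any one step.

## 2. Summary of Results

**Theorem 1.** For all $k$ and $s$ there is a finite two-plane maze that no $(k,s)$-machine with a counter searches, from any initial placement of its heads.

**Theorem 2.** There is an infinite two-plane maze in which every $(k,s)$-machine with a counter, from any initial placement, visits finitely many vertices. Their number is bounded in terms of $k$ and $s$ alone.

**Theorem 3.** For all $k$ and $s$ there is a finite connected planar compass graph that no $(k,s)$-machine with a counter searches, from any initial placement.

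Two planes cannot be reduced to one, by [3]. One counter cannot be increased to two: a machine with two counters simulates a Turing machine [8], which can map the maze by coordinates.

### 2.1 Overview

We study machines whose heads are distributed over $c$ disjoint graphs, called worlds, which we may design separately.

Section 4 confines machines with one head in each world. Section 5 extends this to machines whose heads move in step within each world. Section 6 colours a world periodically, so that heads standing on distant colours are in effect in different worlds. A trap for $c+1$ worlds then forces the heads in $c$ worlds to move in step, and Section 5 applies.

The induction runs downward, from $c=k+1$, where the heads cannot occupy every world, to $c=1$. Sections 7 and 8 deduce the theorems.

## 3. Preliminary Notation

### 3.1 Patterns

**Definition.** An *$x$-cable* is a finite connected compass graph with two *terminals*. The first terminal has only an arc to the east, and the second has only an arc to the west. A *$y$-cable* is defined in the same way with north and south. A *pattern* $\sigma$ consists of an $x$-cable and a $y$-cable, and $|\sigma|$ is their total number of vertices.

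For a compass graph $G$, we form $\sigma(G)$ by replacing every arc with a copy of the appropriate cable. The vertices of $G$ are the *posts* of $\sigma(G)$. The product $\rho\sigma$ is obtained by applying $\rho$ to both cables of $\sigma$, so that $(\rho\sigma)(G)=\rho(\sigma(G))$. The *straight* pattern of length $n$ has two straight paths of $n$ arcs as its cables.

We will often use the following bound.

> $(*)$ All walks in $\sigma(G)$ that start at a given vertex and visit at most one post lie in a set of at most $4|\sigma|$ vertices.

Indeed, they lie in the cables incident with the ends of one cable.

Let $B$ be the compass graph with one vertex and two loops. The *phase* of a vertex of $\sigma(G)$ is its image in $\sigma(B)$. Its *anchor* is the vertex itself if it is a post, and otherwise the first terminal of its cable. Anchor and phase together determine the vertex. Since $\sigma(B)$ is a compass graph with loops allowed, two walks with the same word that agree in phase at one step agree in phase at every step.

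### 3.2 Drawings

A *drawing* of a compass graph maps its vertices into $\mathbb Z^2$ and its arcs to distinct unit segments of the correct directions. Two vertices may share a point only at an *overpass*, where one has exactly the directions E, W and the other exactly N, S.

A pattern is *drawable with scale $L$* if its $x$-cable has a drawing with terminals $(0,0)$ and $(L,0)$ and all other vertices in the open diamond
$$|y|<\min(x,L-x),$$
and the same holds for its $y$-cable with $x$ and $y$ exchanged.

**Drawing Lemma.** Replace each arc of a drawn graph by a cable from a drawable pattern of scale $L$, possibly using different patterns for different arcs. The result has a drawing, obtained by enlarging the old one by the factor $L$. If the original graph was a cable drawn in its diamond, so is the result. In particular, products of drawable patterns are drawable.

*Proof.* The open diamonds of distinct unit segments are disjoint and contain no lattice point, and posts retain their directions. This proves the first assertion.

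The diamond of an $x$-cable of scale $L'$ is defined by the positivity of the four functions $x\pm y$ and $L'-x\pm y$. At the two ends of an arc of the cable, each function takes nonnegative values differing by 1. On the open diamond of that arc it lies strictly between those values, and so is positive. The case of a $y$-cable is symmetric. Q.E.D.

### 3.3 Worlds and traps

A *frame* is a tuple $\sigma=(\sigma_1,\dots,\sigma_c)$ of patterns. Frames are multiplied componentwise, and $|\sigma|=\max_i|\sigma_i|$.

A machine *on $\sigma$* runs on the disjoint union of the *worlds* $\sigma_1(G_1),\dots,\sigma_c(G_c)$, where the $G_i$ are arbitrary compass graphs. We give it extra power. Each head reports the index of its world and, when it stands on a post, the identity of that post. The transition function is arbitrary and may be chosen after the $G_i$.

Until Section 7, machines have no counter. A *run* is a finite computation from any state and any placement of the heads, so a segment of a run is again a run. When we simulate a run, the simulating machine stands still in all situations that we do not describe.

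**Definition.** Follow a head backward from the end of a run. Whenever the head being followed arrived by a jump, continue with the head to which it jumped. The resulting walk, which may have pauses, is a *trail* of the run. The restriction of a trail to a segment of the run is a trail of that segment.

**Definition.** A run is *full* if every world contains a head at its end, and hence throughout. A frame is a *$(k,s)$-trap* if no trail of a full run of a $(k,s)$-machine on it visits two distinct posts.

A machine is *solo* if it has exactly one head in each world and never jumps. A frame is a *solo $s$-trap* if no head of an $s$-state solo machine on it visits two distinct posts. By $(*)$, such a machine passes through at most $s(4|\sigma|)^c$ configurations, however long it runs.

**Lifting Lemma.**

(a) If $\rho$ is a $(k,s)$-trap, then so is $\rho\sigma$.

(b) If $\sigma$ is a $(k,s|\rho|^k)$-trap, then $\rho\sigma$ is a $(k,s)$-trap.

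The same statements hold for solo traps, with $k=c$.

*Proof.* (a) Every post of $\rho\sigma$ is a post of $\rho$, so a machine on $\rho\sigma$ is a machine on $\rho$.

(b) Simulate a machine on the worlds $\rho_i(\sigma_i(G_i))$ by a machine on the worlds $\sigma_i(G_i)$. Its heads stand on the $\rho$-anchors of the original heads, and its control stores their $\rho$-phases.

Two original heads coincide exactly when their anchors and phases do. Off the posts of $\rho$, the phase determines the available directions. On such a post, the simulating head sees everything that the original head sees.

A move changes the anchor by at most one arc, in a way determined by the phase and the direction. A jump copies both anchor and phase. Thus the simulation preserves full runs and solo runs, and it takes trails to trails that visit the same posts of $\rho\sigma$. Q.E.D.

### 3.4 Periodic processes

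Suppose a deterministic process passes through at most $J$ configurations. Then there are $m\ge0$ and $r\ge1$, with $m+r\le J$, such that the process has period $r$ from time $m$ on.

**Stretching Lemma.** Let such a process drive an integer $x_\theta$, with $x_0=1$. At each step the configuration determines a change of $-1$, $0$ or $1$. One of the following holds.

(i) The integer remains at most $J+1$ until it first reaches 0, or forever if it does not reach 0.

(ii) The integer never reaches 0 and tends to infinity. The configuration at which it first reaches $n$ is the same for all positive multiples $n$ of $(J+2)!$.

*Proof.* There is an integer $d$, with $|d|\le J$, such that $x_{\theta+r}=x_\theta+d$ for $\theta\ge m$. Also $x_\theta\le J+1$ for $\theta\le J$. If $d\le0$, this gives (i).

If $d>0$, a first zero can occur only before time $m+r$, which again gives (i). Otherwise the integer tends to infinity without reaching 0. For $n>J+1$, the first time $T(n)$ at which it reaches $n$ exceeds $J$. Shifting by one period in each direction gives $T(n+d)=T(n)+r$. The configurations at these two times agree, and $d$ divides $(J+2)!$. Q.E.D.

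## 4. One Head in Each World

**Definition.** A pattern $\sigma$ is *keyed* if the following holds in every $\sigma(G)$: whenever two walks have the same word and the first joins two distinct posts, the second starts at a post. A frame is keyed if all its patterns are.

Products of keyed patterns are keyed. To see this, consider two such walks in $\rho(\sigma(G))$. Since $\rho$ is keyed, they have the same $\rho$-phases throughout. They therefore project to walks in $\sigma(G)$ with a common word, and we can use the fact that $\sigma$ is keyed.

**Separation Theorem.** For all $c\ge0$ and $s$ there is a keyed, drawable solo $s$-trap with $c$ worlds.

We first construct the cable used in the induction.

### 4.1 The cable

**Definition.** A *core* is a finite connected compass graph $K$, with loops allowed, having all four directions at every vertex and two distinguished vertices $p\ne q$. Its vertices are called *nodes*. It is *$J$-isolating* if no prefix of a word $uvvv\cdots$, with $|u|+|v|\le J$, leads from $p$ to $q$ or from $q$ to $p$.

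**Torus Lemma.** A $J$-isolating core exists for every $J$.

*Proof.* Take the torus $\mathbb Z_w^2$ with $w>(2J+1)^4$. Each prefix in question has displacement $a+nb$, where both coordinates of $a$ and of $b$ have absolute value at most $J$. All such expressions form a subset of the torus that is closed under negation and has at most $(2J+1)^4w<w^2$ elements. Let $p=0$ and choose $q$ outside this subset. Q.E.D.

An *$x$-wire* is a path of five straight *segments* with directions E, N, W, S, E. A *$y$-wire* has directions N, E, S, W, N. We will replace the arcs of a core by wires. The nodes and the turns of the wires are called *corners*.

**Cable Lemma.** For every core $K$ and every $\ell\ge3$ there is a keyed, drawable pattern $\beta$ of the following form. Its $x$-cable consists of

- the core $K$, with each arc replaced by a wire whose segment lengths are positive multiples of $\ell$; and
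- two paths, called *leads*, joining the terminals to two *marks*, which are turns of the $x$-wires leaving $p$ and $q$.

Its $y$-cable is the mirror image, with $x$ and $y$ exchanged.

*Proof.* Use $\ell$ as the unit of length. Number the nodes $1,\dots,n$ and put node $a$ at $(a,a)$. Number the wires $n+1,\dots,3n$. Route wire $j$, from node $a$ to node $b$, through the following turns:
$$\begin{aligned}
x\text{-wire:}&\quad (j,a),\ (j,j),\ (-j,j),\ (-j,b);\\
y\text{-wire:}&\quad (a,j),\ (j,j),\ (j,-j),\ (b,-j).
\end{aligned}$$
Each occupied row or column carries either one segment or two segments meeting at a node. Every unintended intersection is therefore an overpass.

Let $j$ and $j'$ be the $x$-wires leaving $p$ and $q$. The marks are $(-j,j)$ and $(j',j')$. Run one lead west from the first mark and the other east from the second, until both are clear of the wires.

Now return to ordinary units. Put a step of height 1 in the western lead, so that from the first terminal it reads $\mathrm{E\cdots E\,N\,E\cdots E}$. Call the three arcs ENE at this step the *key*. Put a step in the eastern lead to bring the terminals onto the same row. Its height is $|(j'-j)\ell+1|\ge2$. Give every other straight piece length at least 2, and prolong the outermost pieces until the whole cable lies in its diamond.

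In $\beta(G)$, two vertices at which a turn is possible are adjacent only at a key. Hence ENE can be walked only along the key of an $x$-cable, and NEN only along the key of a $y$-cable.

A walk joining two distinct posts passes through some key, forward or backward, with only back-and-forth moves during the passage. After cancelling those moves, we see that any walk with the same word passes through a key of the same kind at the same time. The two walks then agree in phase, and so they agree in phase at their starts. Thus $\beta$ is keyed. Q.E.D.

### 4.2 Proof of the Separation Theorem

We use induction on $c$. There is nothing to prove for $c=0$. Call head $c$ the *explorer* and the other heads the *helpers*.

By the induction hypothesis and the Lifting Lemma, any keyed drawable frame for the helpers can be multiplied on the right to become a keyed drawable solo trap for any prescribed number of states. We make three choices, in the following order.

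**Stage 1.** Choose a keyed drawable solo $s$-trap $\alpha$ with $c-1$ worlds. Put
$$J_1=s(4|\alpha|)^{c-1},\qquad \ell=(J_1+2)!.$$
Let $\omega$ be the pattern whose cables are wires with all segments of length $\ell$.

**Stage 2.** Multiply $\alpha$ on the right to obtain a solo $s|\omega|$-trap $\alpha'$. Put
$$J_2=s|\omega|(4|\alpha'|)^{c-1}.$$
Choose a $J_2$-isolating core $K$, and obtain $\beta$ from $K$ and $\ell$ by the Cable Lemma.

**Stage 3.** Multiply $\alpha'$ on the right to obtain a solo $4s|\beta|$-trap $\alpha''$.

We claim that $(\alpha'',\beta)$ is a solo $s$-trap. Fix an $s$-state solo machine on it.

*Segment lengths do not matter.* While the explorer is in the interior of a segment, its part of the view is constant. Freeze that part of the view. The control and helpers then form an $s$-state solo machine on $\alpha$, so they pass through at most $J_1$ configurations.

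Apply the Stretching Lemma to the explorer's distance from the corner at which it entered the segment. Given the state and the helpers' positions at entry, the following are the same for all segment lengths that are positive multiples of $\ell$:

- whether the explorer leaves the segment;
- the end by which it leaves;
- the state and the helpers' positions when it leaves.

*The explorer is confined.* Suppose it crosses a cable of $\beta$, which by symmetry we take to be an $x$-cable. Some part of the run then starts one step from a mark and ends at the other mark, staying on the wires and meeting no mark in between.

Start an *ideal computation* with the same state and the same helper positions. Put the explorer at the corresponding vertex of $\omega(K)$, and show it no post identities. The real and ideal views agree at unmarked corners. By the preceding paragraph and induction on the number of visits to corners, the ideal explorer reaches the corner corresponding to the other mark. Its $\omega$-anchor therefore walks in $K$ from $p$ to $q$, or from $q$ to $p$.

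In the ideal computation, the explorer's view is determined by its $\omega$-phase, since every node has all four directions. Store this phase in the control. The control and helpers now form a solo machine on $\alpha'$ with $s|\omega|$ states, so they pass through at most $J_2$ configurations.

Each of these configurations determines whether the explorer's anchor moves, and in which direction. The word of the anchor's walk is consequently a prefix of $uvvv\cdots$ with $|u|+|v|\le J_2$. This contradicts the choice of $K$.

*The helpers are confined.* By $(*)$, the explorer stays in a set of at most $4|\beta|$ vertices. Store its position in the control. The helpers now form a solo machine on $\alpha''$ with $4s|\beta|$ states, so none of them visits two distinct posts. Q.E.D.

## 5. Heads That Move in Step

A machine is *rigid* if it never jumps and, at every step, gives the same instruction to all heads in the same world. These heads may be arbitrarily far apart.

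**Rigid Motion Theorem.** For all $c$, $k$ and $s$ there is a drawable frame with $c$ worlds on which no head of a rigid machine with at most $k$ heads and $s$ states visits two distinct posts.

*Proof.* We prove this, for all $s$, for machines that occupy at most $j$ of the worlds. The induction is on $j$, and the case $j=0$ is trivial.

Let $\sigma$ be a keyed drawable solo $s$-trap with $c$ worlds. Let $\sigma'$ be the frame supplied for $j-1$ occupied worlds and $s(4|\sigma|)^k$ states. We show that $\sigma\sigma'$ works for $j$.

Call an occupied world *aligned* if all its heads have the same $\sigma$-phase. By rigidity, this property does not change with time.

**Case 1: Every occupied world is aligned.** Suppose some head visits two distinct posts of $\sigma$, and stop the run when this first happens. Before the last step, each head has visited at most one such post.

Choose one representative head in each occupied world. Any other head of that world stands on a post of $\sigma$ exactly when the representative does, and it is always the same post. Elsewhere the two heads see the same directions. Coincidences between heads never change under rigid motion.

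The original view is thus a fixed function of the representatives' view. After adding idle heads in the unoccupied worlds, we have a run of an $s$-state solo machine on $\sigma$. A representative crosses a cable whenever another head in its world does, because their phases agree. This is a contradiction.

**Case 2: Some occupied world is not aligned.** In such a world, every head has a partner with a different phase. Since $\sigma$ is keyed, no head there visits two distinct posts of $\sigma$. By $(*)$, we may store the positions of all these heads in the control.

In the aligned worlds, replace heads by their $\sigma$-anchors and store their phases, as in the Lifting Lemma. Heads with the same phase and instruction have anchors that make the same move. We obtain a rigid machine on $\sigma'$ with at most $s(4|\sigma|)^k$ states, occupying at most $j-1$ worlds. Hence no head in an aligned world visits two distinct posts of $\sigma\sigma'$. Q.E.D.

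## 6. Arbitrary Machines Are Confined

**Confinement Theorem.** For all $k,s,c\ge1$ there is a drawable $(k,s)$-trap with $c$ worlds.

Fix $k$. For $c>k$ there are no full runs, so any drawable frame will do. We now assume the theorem for $c+1$ and all $s$, and prove it for $c$ and a given $s$. Put
$$D=4k+6,\qquad t=8D.$$

### 6.1 Colouring the worlds

For a compass graph $H$, let $H^t$ be obtained by subdividing each arc into $t$ arcs. Let $\Phi=B^t$. This graph consists of two cycles of length $t$ with a common vertex $o$. The *colour* of a vertex or arc of $H^t$ is its image in $\Phi$. Distances between colours are measured in $\Phi$.

We will choose a drawable pattern $\mu_{i,e}$ for each world $i$ and each arc $e$ of $\Phi$, all with the same scale. Define $\lambda_i(H)$ by replacing each arc of $H^t$ of colour $e$ with the appropriate cable of $\mu_{i,e}$. This defines a frame $\lambda$, which is drawable by the Drawing Lemma.

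Call these inserted cables *links*, and call the vertices of $H^t$ *joints*. A vertex inside a link receives the colour of the link's first terminal. One step of a walk changes its colour by distance at most 1. Along a walk visiting at most one joint, any two colours are within distance 2.

**Splitting Lemma.** The patterns $\mu_{i,e}$ can be chosen so that the following holds. Suppose that, in a full run of a $(k,s)$-machine on $\lambda$, two trails in the same world start with colours at distance greater than $4k$. Then no trail of the run visits two distinct joints.

*Proof.* A *split* is a triple $(i,P,Q)$, where $i$ is a world and $P,Q$ are nonempty sets of vertices of $\Phi$ at distance at least 5. An arc of $\Phi$ *borders* $P$ if one of its ends is within distance 1 of $P$. Arcs bordering $P$ have no end in common with arcs bordering $Q$.

Start with all patterns straight of length 1, and process the finitely many splits one at a time. At the split $(i,P,Q)$, let $\rho_{j,e}$ be the patterns constructed so far, and let $R$ bound their sizes. Choose a drawable trap $(\tau_1,\dots,\tau_{c+1})$ for $k$ heads and $s(2tR)^k$ states. Multiply $\rho_{j,e}$ on the right by
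$$\begin{cases}
\tau_{c+1}&\text{if }j=i\text{ and }e\text{ borders }Q,\\
\tau_j&\text{otherwise.}
\end{cases}$$
After all the splits have been processed, multiply on the right by straight patterns to equalize the scales. The results are the $\mu_{j,e}$.

Consider a run as in the statement, on worlds $\lambda_j(H_j)$, with the two given trails in world $i$. At most $k$ colours are initially occupied in that world. Let $P$ consist of those that can be reached from the first trail's colour by a chain of occupied colours, with consecutive distances at most 4. Let $Q$ consist of the remaining occupied colours. The second trail starts in $Q$, and $(i,P,Q)$ is a split.

Suppose the conclusion fails. Take the shortest prefix of the run that has a trail visiting two distinct joints. Let $F_P$ and $F_Q$ be the subgraphs of $H_i^t$ formed by the arcs whose colours border $P$ and $Q$, respectively. They are disjoint.

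By minimality of the prefix, the heads in world $i$ remain in the links over $F_P\cup F_Q$. Moreover, every joint they visit before the last step has all its incident links there. We may therefore discard the rest of world $i$. Regard the part over $F_P$ as world $i$ and the part over $F_Q$ as world $c+1$. The two given trails show that the prefix is full for these $c+1$ worlds.

By construction, each new world $j$ is obtained from a graph $\tau_j(G_j)$ by replacing arcs with cables of the patterns $\rho$ present when this split was processed. Which pattern is used depends on the world and on the colour of the surrounding link. The graph $G_j$ accounts for all the later factors, and the joints are among its vertices.

Now simulate the prefix on the graphs $\tau_j(G_j)$, as in the Lifting Lemma. For each head, store the colour of its link as well as its phase in the relevant pattern $\rho$. A head can change links only at a joint. There the simulating machine sees the identity of the post, and so knows the colours of all incident links.

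This simulation needs at most $s(2tR)^k$ states. Its run is full and has a trail visiting two distinct posts, contrary to the choice of $(\tau_1,\dots,\tau_{c+1})$. Q.E.D.

### 6.2 Proof of the Confinement Theorem

Let $\lambda$ be as above. Let $\tau$ be supplied by the Rigid Motion Theorem for $c$ worlds, $k$ heads and $s(k|\lambda|)^k$ states. Let $\eta$ be straight of length $k+1$ in every world. We claim that
$$\sigma=\lambda\tau\eta$$
is a $(k,s)$-trap.

Write the worlds as $\lambda_i(H_i)$, where $H_i=\tau_i(\eta_i(G_i))$. Call the vertices of $\eta_i(G_i)$ *milestones*. A trail visiting two distinct posts of $\sigma$ visits at least $k+2$ milestones. We will divide any full run into at most $k+1$ intervals of time, in each of which a trail visits at most one milestone.

**The early interval.** Call a time *early* if two heads then in the same world have trails, traced back from that time, whose initial colours are more than $4k$ apart. The early times form an initial interval, possibly empty. By the Splitting Lemma, a trail visits at most one joint in this interval, and hence at most one milestone.

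At every later time, **all colours occupied in any one world are within distance $D$ of one another**. To see this, trace two heads back from that time. Their trails start with colours within distance $4k$. If this distance ever exceeds $4k$, it is at most $4k+2$ when it first does so. The Splitting Lemma applies from then on, and each trail changes colour by at most 2 more. The final distance is therefore at most $4k+6=D$.

**Bases.** From now on we consider only these later times. Call a world *near* if some head in it has colour within distance $2D$ of $o$, and *far* otherwise.

Assign to each head a *base* in $H_i$. A head standing on a vertex of $H_i$ has that vertex as its base. Any other head lies in a cable of $\lambda_i$, whose links we number $0,\dots,8D-1$. Its base is given by one of two rules.

- In a far world, the base is the first terminal of the cable.
- In a near world, the base is the first terminal if the head's colour has number less than $4D$, and the second terminal otherwise.

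Consider one step, and at first keep the old rule in force. In a near world, all colours remain within distance $3D+1<4D-1$ of $o$, so no trail crosses the middle of a cable. In a far world, no trail reaches a vertex of $H_i$. In both cases every trail keeps its base. A jumping head acquires the base of its target.

Now suppose that this step changes the rule. All the new colours in that world then have distance between $2D$ and $3D+1$ from $o$. This part of $\Phi$ consists of four intervals, at mutual distance at least $2D-2>D$. All the heads therefore have colours in the same interval. Changing the rule either leaves all their bases fixed or moves all of them one arc in the same direction.

It follows that the total number of distinct bases never increases. The later times fall into at most $k$ intervals on which this number is constant.

**The rigid simulation.** Fix one of these intervals, and put one head of a new machine on each distinct base. Its control stores the original state and, for each original head, its $\lambda$-phase and the new head that carries its base. This takes at most $s(k|\lambda|)^k$ states.

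The phases determine the colours, and hence the rule in each world. Under a given rule, a base and a phase determine a vertex. The new machine therefore knows which original heads coincide. It obtains the rest of the original view from the phases, except at vertices of $H_i$, where it has a head present. It can thus simulate each step.

No base disappears during the interval, and an original jump changes only the stored information. By the preceding analysis, the new machine is rigid. It runs on $\tau$, with the milestones as posts, so none of its heads visits two distinct milestones.

Throughout the interval, the base of a given trail is carried by the same new head. When the trail is on a milestone, so is that head. The trail therefore visits at most one milestone in the interval, as required. Q.E.D.

## 7. Two-Plane Space Is Unsearchable

We now use frames with one world, for which every run is full. By the Confinement Theorem and the Lifting Lemma, there are drawable patterns $\pi_1,\pi_2,\dots$ such that
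$$\sigma_n=\pi_1\pi_2\cdots\pi_n$$
is an $(n,n)$-trap for every $n$. Multiplying by straight patterns where necessary, we may assume that every $\pi_n$ has scale at least 2. An $(n,n)$-trap also traps machines with fewer heads, since idle heads can be added.

**Counter Lemma.** For all $k$ and $s$ there is an $m$ such that every $(k,s)$-machine with a counter visits at most $8k|\sigma_m|$ vertices of $\sigma_m(G)$, for every $G$ and every initial placement.

*Proof.* Put
$$n=\max(k,s),\qquad J=s(4k|\sigma_n|)^k,\qquad m=\max\bigl(n,\ s(J+2)\bigr).$$
While its counter is positive, the machine behaves as a fixed $(k,s)$-machine without a counter. The graph $\sigma_m(G)$ has the form $\sigma_n(G')$. By $(*)$, this counterless machine passes through at most $J$ configurations from any start.

Apply the Stretching Lemma whenever the counter rises from 0 to 1. Either the counter stays at most $J+1$ for as long as it remains positive, or it never returns to zero.

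The computation therefore has at most two parts. In the first, the counter is at most $J+1$ and can be stored in the control. In the second, it is always positive and can be ignored. Each part is a computation of a counterless machine with at most $m$ states. By $(*)$, each part visits at most $4k|\sigma_m|$ vertices. Q.E.D.

**Proof of Theorems 1 and 2.** Let $C_n$ be the drawn $x$-cable of $\sigma_n$. The first arc of the $x$-cable of $\pi_{n+1}$ leads east from the origin. Consequently $C_{n+1}$ contains $C_n$ as an initial piece, drawn in the same place. The union $C_\infty$ is an infinite connected drawn graph.

For each $m$, the graph $C_\infty$ and all the graphs $C_n$ with $n\ge m$ have the form $\sigma_m(G)$. The Counter Lemma therefore bounds the number of vertices visited in all of them. The number of vertices of $C_n$ tends to infinity.

It remains to turn a connected drawn graph into a two-plane maze. Put its $x$-arcs in the plane $z=0$ and its $y$-arcs in the plane $z=1$. A vertex with arcs of both kinds becomes two points joined by an arc in the $z$ direction. Every other vertex becomes one point. At an overpass, the two paths lie in different planes and are not joined, so the overpass is not visible.

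A $(k,s)$-machine on this maze is simulated by a $(k,2^ks)$-machine on the compass graph, which stores the plane of each head. The counter is unchanged. Apply the Counter Lemma with $2^ks$ states. The maze obtained from a sufficiently large $C_n$ proves Theorem 1, and the maze obtained from $C_\infty$ proves Theorem 2. Q.E.D.

## 8. Planar Graphs

Call a pattern *planar* if each cable remains planar when an edge joining its terminals is added. Straight patterns are planar. Replacing the arcs of a planar graph by cables of planar patterns preserves planarity. Products of planar patterns are therefore planar, as is the frame $\lambda$ when its links come from planar patterns.

The confinement arguments did not use the drawings. They remain valid with "planar" in place of "drawable", and with scales ignored, provided that $\beta$ can be made planar. For this purpose we may give all its wire segments length $\ell$ and keep the same leads and key. The following replacement for the Torus Lemma is then sufficient.

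**Planar Core Lemma.** For every $J$ there is a $J$-isolating core that remains planar when an edge is added between interior points of the $x$-arcs leaving $p$ and $q$.

*Proof.* We use these published facts about the first Grigorchuk group.

- It is generated by three involutions $g_0,g_1,g_2$, usually called $a,b,c$, and every element has finite order [6].
- It acts on $\{0,1\}^n$ for every $n\ge1$. The generator $g_0$ changes the first letter of every string, while $g_1$ and $g_2$ never do [6].
- The graph with edges $\{z,g_i z\}$ is a path through all $2^n$ strings, apart from loops and parallel edges [1].

Let the nodes be $\{0,1\}^n\times\mathbb Z_3$. Put an $x$-arc from $(z,i)$ to $(z,i+1)$ and a $y$-arc from $(z,i)$ to $(g_i z,i)$. Choose $p$ and $q$ over the two ends of the path.

For a direction word $v$, the word $v^3$ restores the second coordinate. It acts on the first coordinate by a group element that depends on $v$ and the second coordinate, but not on $n$. This element has finite order. Hence walks with words $uvvv\cdots$, where $|u|+|v|\le J$, visit a number of nodes bounded independently of $n$. For large $n$, the core is $J$-isolating.

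For planarity, discard the loops from the graph on strings and join the ends of the path. The result is a cycle with some parallel edges, so it is planar. Each end of the original path has only its $g_0$-edge, and every vertex has degree at most 3.

Replace each vertex by its triangle of $x$-arcs. With at most three attachments, any required cyclic order can be realized. At the two ends, attach the added edge to the prescribed side of the triangle. Finally, double the edges that represent pairs of opposite $y$-arcs, and restore the loops. These operations preserve planarity. Q.E.D.

**Proof of Theorem 3.** The Confinement Theorem and the Counter Lemma now hold with planar patterns. Apply the pattern from the Counter Lemma to a sufficiently long straight path. Q.E.D.

The directions in these planar graphs need not occur in the same cyclic order around every vertex. Theorem 3 therefore does not address the version of the problem, attributed in [10] to Paul and Tarjan, in which a machine can distinguish left from right in the embedding.
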